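# Statistical Mechanics of Learning: Optimal Error Bounds for the Variational Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far the variational replica theory of Gaussian process regression can be from the truth when the input distribution is arbitrary. For independent inputs, a Poisson distributed sample size, a finite mean prior variance and labels drawn from the model, we prove that the true free energy lies between the variational one and an explicit average of the variational one over sample sizes. Both bounds are optimal. We also prove that the effective number of degrees of freedom lies between $1-1/e$ and $1+1/e$ times its variational value, and that neither constant can be improved.

---

Replica calculations in learning theory are usually justified by a limit in which the data are high dimensional and have a simple distribution. Malzahn and Opper [1] gave up this limit. They approximated the replicated grand canonical ensemble by a Gaussian measure whose parameters depend on the input, and obtained equations that make sense for any data distribution. The accuracy of these equations was left open. Their starting point is Feynman's inequality for an integer number $n$ of replicas, which does not by itself fix even the sign of the error at $n\to0$.

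Published rigorous results on this model are mainly of two kinds. Bounds in terms of the kernel eigenvalues [2,3] are very general, but the eigenvalues alone carry limited information [4]. Theorems of Marchenko–Pastur type [5–8] give accurate predictions, but they assume that quadratic forms of the features concentrate. This can fail, for example, for clustered or categorical inputs.

In this Letter we ask which true free energies are compatible with a given variational prediction. For regression with a Gaussian process prior, the answer is a pair of optimal bounds which involve nothing but the predicted curve itself. The constant $1-1/e$ that will appear is familiar from the correlation gap of submodular functions [9], which has been refined for matroids in terms of rank and girth [10]. Our lower bound depends on the whole shape of the curve. For a power law it guarantees asymptotically more than 88% of the predicted information gain.

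We consider the training energy $(f(x)-y)^2/2\sigma^2$ and write the prior as $f(x)=\sigma w^T\psi(x)$, with standard Gaussian weights $w$ and a feature map $\psi$ with values in $\ell^2$. The kernel is $K(x,x')=\sigma^2\psi(x)^T\psi(x')$. We allow $\psi(x)$ to have any finite number $k$ of columns, so that one example may consist of several outputs or of a block of dependent inputs. The case of Ref. [1] is $k=1$. Square brackets denote averages over an input $x$ or over the data $D$, and inequalities between symmetric matrices refer to quadratic forms. The only condition on the kernel and the input distribution is
$$[\operatorname{tr}\psi^T\psi]_x<\infty .$$

As in the grand canonical ensemble of Ref. [1], $D$ contains a Poisson number of independent inputs, with mean $m$. We study
$$
I(m)=[\ln\det(1+S)]_D,\qquad d(m)=[\operatorname{tr}S(1+S)^{-1}]_D,\qquad S=\sum_i\psi(x_i)\psi(x_i)^T. \tag{1}
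$$
When the labels come from the model, $I/2$ is the information that they give about $f$. The quantity $d$ is the effective number of degrees of freedom, and $\sigma^2d$ is the total posterior variance at the training inputs.

The variational counterpart of $I$ is
$$
I_v(m)=\min_{G>0}\{mE(G)+\Omega(G)\}, \tag{2}
$$
where
$$E(G)=[\ln\det(1+\psi^TG\psi)]_x,\qquad \Omega(G)=\operatorname{tr}(G-1-\ln G),$$
and $G-1$ is of trace class. The stationarity condition reads
$$
G=(1+U)^{-1},\qquad U=mA(G),\qquad A(G)=[\psi(1+\psi^TG\psi)^{-1}\psi^T]_x. \tag{3}
$$
We show below that it has a unique solution, and we set $d_v(m)=\operatorname{tr}(1-G)=\operatorname{tr}UG$. For $k=1$ and $G(x,x')=\sigma^2\psi(x)^TG\psi(x')$, Eq. (3) is the equation $G=(K^{-1}+u)^{-1}$ of Ref. [1], with the potential $u(x)=mp(x)/(\sigma^2+G(x,x))$.

For $k=1$, the true free energy $F=[-\ln Z]_D$ and its replica symmetric variational approximation $F_v$ are
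$$
\begin{aligned}
2F&=I+\Big[\min_w\Big\{|w|^2+\sum_i\big(y_i/\sigma-w^T\psi(x_i)\big)^2\Big\}\Big]_D,\\
2F_v&=I_v+\min_w\Big\{|w|^2+m\Big[\frac{(y/\sigma-w^T\psi)^2}{1+\psi^TG\psi}\Big]_{x,y}\Big\}.
\end{aligned} \tag{4}
$$
Let the labels be generated by a teacher drawn from the prior, with noise variance $\sigma^2$, and average over the teacher. The first minimum is then a $\chi^2$ variable with one degree of freedom per example. The second has mean $d_v+(m-d_v)$. Hence $2F=I+m$ and $2F_v=I_v+m$.

Our main result is that, *for every feature map and input distribution as above and every $m>0$,*
$$
\int_0^\infty \tau e^{-\tau}\,I_v(m/\tau)\,d\tau\;\le\; I(m)\;\le\; I_v(m). \tag{5}
$$
The average on the left leaves linear functions unchanged, so the same inequalities hold for $F$ and $F_v$ when the labels come from the model. Feynman's inequality thus survives the replica limit in this case. At worst, the error amounts to dividing the sample size by a Gamma distributed random factor.

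Our second result is that, *under the same condition and for all $m,t>0$,*
$$
(1-e^{-t})\,d_v(m)\;\le\; d(tm)\;\le\;(t+e^{-t})\,d_v(m). \tag{6}
$$
In particular $|d-d_v|\le d_v/e$ at equal sample sizes.

Two consequences of (5) are immediate. By (2), $I_v$ is concave and nondecreasing with $I_v(0)=0$. Therefore $\tau I_v(m/\tau)\ge\min(1,\tau)I_v(m)$, which gives [11]
$$
(1-1/e)\,I_v(m)\le I(m)\le I_v(m). \tag{7}
$$
Next suppose that $I_v(cm)/I_v(m)\to c^\alpha$ as $m\to\infty$, for every $c>0$. Concavity forces $0\le\alpha\le1$, and Fatou's lemma yields
$$
\liminf_{m\to\infty}\frac{I(m)}{I_v(m)}\;\ge\;\Gamma(2-\alpha)\;>\;0.885. \tag{8}
$$
For $\alpha=0$, which includes growth like any power of $\ln m$, the variational formula is therefore asymptotically exact.

The upper bound in (5) also improves the eigenvalue bound $I\le\ln\det(1+m[\psi\psi^T]_x)$ [3]. To see this, insert $G=(1+m[\psi\psi^T]_x)^{-1}$ in (2) and use $\ln\det(1+Y)\le\operatorname{tr}Y$.

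We begin the proofs with some properties of the variational problem, taking the feature space to be finite dimensional for now. The function $E$ is nonnegative, smooth and concave, and its gradient $A(G)$ is decreasing in $G$. Since $\Omega$ diverges at the boundary of the positive cone and at infinity, the minimum in (2) is attained.

Uniqueness follows from geodesic convexity, as for robust covariance estimators [12]. Any two positive matrices are joined by a curve $G(z)=G^{1/2}e^{zB}G^{1/2}$ with symmetric $B$. By the Cauchy–Binet formula, $\det(1+\psi^TG(z)\psi)$ is a sum of exponentials in $z$ with nonnegative coefficients, so $E$ is convex in $z$. The second derivative of $\Omega$ is $\operatorname{tr}GB^2e^{zB}$, which is positive for $B\neq0$. Hence (3) has exactly one solution, and this is a nondegenerate minimum. By the implicit function theorem it depends smoothly on $m$.

The map $G\mapsto(1+mA(G))^{-1}$ is increasing in $G$ and decreasing in $m$. Its iterates from $G=1$ decrease and stay above $(1+m[\psi\psi^T]_x)^{-1}$, so they converge to the solution. Thus $G$ decreases and $U$ increases with $m$.

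Now let the examples arrive at rate $m$, and let $S_t$ be the sum in (1) at time $t$. For a fixed matrix $M>0$ put $C=(M+S_t)^{-1}$. The determinant lemma and Woodbury's formula describe the effect of one more example, and give
$$
\begin{aligned}
\partial_t[\ln\det(M+S_t)]_D&=m[E(C)]_D,\\
\partial_t[C]_D&=-m[CA(C)C]_D,\\
[\operatorname{tr}S_tC]_D&=tm[\operatorname{tr}CA(C)]_D .
\end{aligned} \tag{9}
$$
The last line uses Mecke's formula, by which the remaining examples, seen from a typical one, again form a Poisson sample [13]. Note that
$$\operatorname{tr}CA(C)=k-[\operatorname{tr}(1+\psi^TC\psi)^{-1}]_x$$
is increasing and concave in $C$.

The upper bound in (5) follows by an interpolation in the manner of Guerra [14,15]. Let $G,U$ solve (3), and put $C=(1+S_t+(1-t)U)^{-1}$. Since $E$ is concave with gradient $U/m$ at $G$,
$$
\frac{d}{dt}[\ln\det C^{-1}]_D=[mE(C)-\operatorname{tr}UC]_D\le mE(G)-\operatorname{tr}UG .
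$$
Integration from $0$ to $1$ gives
$$I(m)\le\ln\det(1+U)+mE(G)-\operatorname{tr}UG=I_v(m).$$

For the lower bound we use the solutions at all sample sizes simultaneously. They play the part of the chain of subspaces in the principal partition of a linear matroid [16]. Fix $m$, and let $G_\tau,U_\tau$ solve (3) at sample size $m/\tau$. Then
$$
mA(G_\tau)=\tau U_\tau,\qquad J=-\partial_\tau U_\tau\ge0,\qquad \operatorname{tr}U_\tau\le\frac m\tau[\operatorname{tr}\psi^T\psi]_x .
$$
Define
$$\nu(\tau)=\operatorname{tr}U_\tau\,\partial_\tau G_\tau=-\partial_\tau\Omega(G_\tau).$$
This is nonnegative because $\partial_\tau G_\tau=G_\tau JG_\tau$.

The function $\tau I_v(m/\tau)=\min_G\{mE(G)+\tau\Omega(G)\}$ has derivative $\Omega(G_\tau)$, which vanishes as $\tau\to\infty$. The function itself vanishes as $\tau\to0$, as one sees by taking for $G$ a small multiple of the identity. Integrating twice, we obtain
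$$\tau I_v(m/\tau)=\int_0^\infty\min(\tau,\rho)\,\nu(\rho)\,d\rho,$$
and therefore
$$
\int_0^\infty\tau e^{-\tau}I_v(m/\tau)\,d\tau=\int_0^\infty(1-e^{-\tau})\,\nu(\tau)\,d\tau. \tag{10}
$$

We compare this with the information that the actual data add to the effective medium $U_\tau$. Set $C=(1+U_\tau+S_t)^{-1}$, so that $C\le G_\tau$ and $\partial_\tau C=CJC$. Define
$$
\begin{aligned}
\Lambda(\tau,t)&=[\ln\det(1+G_\tau^{1/2}S_tG_\tau^{1/2})]_D,\\
\beta(\tau,t)&=\partial_\tau\Lambda=[\operatorname{tr}J(G_\tau-C)]_D,\\
\Delta(\tau,t)&=[\operatorname{tr}U_\tau(G_\tau-C)]_D .
\end{aligned} \tag{11}
$$
All three vanish at $t=0$. Since $G_\tau\le1$, we have $0\le\Lambda(\tau,1)\le I(m)$. The function $\Delta$ is nondecreasing in $t$ and lies between $0$ and $\operatorname{tr}U_\tau$.

From $C\le G_\tau$ we get $mA(C)\ge\tau U_\tau$. The second line of (9) then gives
$$
\partial_t\beta=m[\operatorname{tr}A(C)\,CJC]_D\ge\tau[\operatorname{tr}U_\tau\,\partial_\tau C]_D .
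$$
On the other hand, differentiating $\Delta$ gives
$$\partial_\tau\Delta=-\beta+\nu-[\operatorname{tr}U_\tau\,\partial_\tau C]_D.$$
Together these yield
$$
\partial_t\beta+\tau\beta\;\ge\;\tau\nu-\tau\,\partial_\tau\Delta , \tag{12}
$$
which integrates to
$$
\beta(\tau,1)\ge(1-e^{-\tau})\,\nu(\tau)-\int_0^1\tau e^{-\tau(1-t)}\,\partial_\tau\Delta\,dt .
$$

The last term has no definite sign at fixed $\tau$, but it acquires one after integration over sample sizes. We integrate over $a\le\tau\le b$, and then by parts in $\tau$. The boundary term at $a$ is nonnegative, and the one at $b$ is at least $-\operatorname{tr}U_b$. Hence
$$
I(m)\ge\Lambda(b,1)-\Lambda(a,1)\ge\int_a^b(1-e^{-\tau})\,\nu\,d\tau-\operatorname{tr}U_b+\int_a^bW(\tau)\,d\tau, \tag{13}
$$
where
$$W(\tau)=\int_0^1\Delta\;\partial_\tau\big(\tau e^{-\tau(1-t)}\big)\,dt.$$
Now observe that
$$
\partial_\tau\big(\tau e^{-\tau(1-t)}\big)=-\partial_t\big((1-t)e^{-\tau(1-t)}\big).
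$$
A second integration by parts, this time in $t$, has no boundary terms because $\Delta(\tau,0)=0$. It gives
$$
W(\tau)=\int_0^1(1-t)\,e^{-\tau(1-t)}\,\partial_t\Delta\,dt\;\ge\;0. \tag{14}
$$
Letting $a\to0$ and $b\to\infty$ in (13) and using (10), we obtain the lower bound in (5).

To prove (6), we let the effective medium fade exponentially while the data arrive. With $G,U$ the solution at sample size $m$, put
$$C_t=(1+S_t+e^{-t}U)^{-1}.$$
Every sample satisfies $C_t\le e^tG$. Hence $1+\psi^TC_t\psi\le e^t(1+\psi^TG\psi)$, and so $mA(C_t)\ge e^{-t}U$. By (9),
$$
\frac d{dt}[C_t]_D=\big[C_t\big(e^{-t}U-mA(C_t)\big)C_t\big]_D\le0 .
$$
Since $C_0=G$, we arrive at the matrix inequality
$$
\big[(1+S_t+e^{-t}U)^{-1}\big]_D\le G. \tag{15}
$$

It implies three scalar bounds:
$$
[\operatorname{tr}(1-C_t)]_D\ge d_v,\qquad[\operatorname{tr}UC_t]_D\le d_v,\qquad[\operatorname{tr}S_tC_t]_D\le t\,d_v .
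$$
For the third we used the last line of (9) and Jensen's inequality. Since $C_t\le(1+S_t)^{-1}$, we also have
$$
\operatorname{tr}S_tC_t\;\le\;\operatorname{tr}S_t(1+S_t)^{-1}\;\le\;\operatorname{tr}(1-C_t)=\operatorname{tr}S_tC_t+e^{-t}\operatorname{tr}UC_t .
$$
The average of the left side is at least $(1-e^{-t})d_v$, and that of the right side is at most $(t+e^{-t})d_v$. This proves (6).

It remains to remove the restriction on the dimension. Replace $\psi$ by $\Pi_P\psi$, where $\Pi_P$ projects on the first $P$ coordinates. The corresponding solutions obey
$$0\le U^{(P)}\le m\,\Pi_P[\psi\psi^T]_x\Pi_P.$$
Their traces have uniformly small tails, so they form a precompact set in trace norm. By dominated convergence, every limit point solves (3). The convexity argument above remains valid for trace class $B$, so this solution is unique and minimizes (2). Thus $I_v$ and $d_v$ converge as $P\to\infty$. So do $I$ and $d$, because the Gram matrices converge. The bounds (5) and (6) pass to the limit, with Fatou's lemma for the integral in (5).

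We now test the bounds on two families of examples, both with $k=1$. The first shows that (5) cannot be improved using the variational curve alone. Choose finitely many weights $\omega_j>0$ and probabilities $p_j$, and take mutually orthogonal blocks of dimension $r$. With probability $p_j$, let $\psi$ be uniform on the sphere $|\psi|^2=s^{\omega_j}$ in block $j$. By symmetry and uniqueness, $G$ is a multiple of the identity on each block. Therefore
$$
\frac{I_v(rm)}r=\sum_j\min_{0<g\le1}\big\{mp_j\ln(1+s^{\omega_j}g)+g-1-\ln g\big\}, \tag{16}
$$
which does not depend on $r$.

The $j$th minimum is at least $\omega_j\min(1,mp_j)\ln s-1$. The choices $g=1$ and $g=s^{-\omega_j}$ match this to leading order as $s\to\infty$. Hence
$$
\frac{I_v(rm)}{r\ln s}\to\varphi(m)=\sum_j\omega_j\min(1,mp_j).
$$
Up to a rescaling of $m$, every nonzero, bounded, nondecreasing concave function with finitely many linear pieces and $\varphi(0)=0$ has this form.

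The $N_j$ examples in block $j$ almost surely span a space of dimension $\min(N_j,r)$, and $N_j$ is Poisson with mean $rmp_j$. Hence, as $s\to\infty$,
$$
\frac{I(rm)}{r\ln s}\to\sum_j\omega_j\,[\min(1,N_j/r)]_D .
$$
For $r\to\infty$ this tends to $\varphi(m)$, which is the upper bound in (5). For $r=1$ it equals
$$\sum_j\omega_j(1-e^{-mp_j})=\int_0^\infty\tau e^{-\tau}\varphi(m/\tau)\,d\tau,$$
which is the lower bound.

An equal mixture of $r$ orthogonal copies of the model with $r=1$ has exactly the same $I_v$ as the spherical model, at every sample size and noise level. Two problems that the variational curve cannot tell apart thus approach opposite ends of (5), for every such shape $\varphi$.

The constant in (8) is also optimal for $0<\alpha<1$. Take $r=1$, $\omega_j=1$ and infinitely many blocks with $p_j\propto j^{-1/\alpha}$, as in Karlin's urn scheme [17]. Both $I$ and $I_v$ have the form $\sum_j\phi(mp_j)$ with an increasing function $\phi(u)\le\min\{u\ln(1+s),\ln(1+us)\}$. For $m\to\infty$, such a sum is asymptotic to a common constant times $m^\alpha\int_0^\infty\phi(u)u^{-\alpha-1}du$. As $s\to\infty$, the ratio of the two integrals tends to
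$$
\frac{\int_0^\infty(1-e^{-u})\,u^{-\alpha-1}du}{\int_0^\infty\min(1,u)\,u^{-\alpha-1}du}=\Gamma(2-\alpha).
$$
So even with a fixed bounded kernel and fixed noise, the approximation need not become exact for large $m$.

The same family settles the lower constant in (6). For one block with $r=1$, $|\psi|^2=s$ and $m=1$, Eq. (3) becomes $sG^2+G=1$. As $s\to\infty$ we get $d_v(1)\to1$, while $d(t)\to1-e^{-t}$.

The upper constant needs a second family, in which two kinds of examples compete for one direction. Let $e_0,\dots,e_L$ be orthonormal. Examples $\psi=e_0$ arrive at rate $L$. Examples $\psi=\pm L^3e_0+Le_j$, with uniformly random sign and $j\in\{1,\dots,L\}$, arrive at total rate $1$. Thus $m=L+1$.

By symmetry $G$ is diagonal. For $g=G_{00}$, Eq. (3) gives
$$
1\ge g+\frac{L^6g}{1+L^2+L^6g}.
$$
It follows that $L^6g^2\le1+L^2$, and therefore
$$
d_v=m\Big[\frac{\psi^TG\psi}{1+\psi^TG\psi}\Big]_x\le Lg+1\le1+\frac{\sqrt2}L .
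$$

To bound $d(tm)$ from below, note that deleting examples decreases $\operatorname{tr}S(1+S)^{-1}$. With probability $e^{-t}$ no example of the second kind occurs, and the first kind then contributes $1-o(1)$ as $L\to\infty$. Otherwise we keep one example of the second kind for each index $j$ that occurs. Their Gram matrix is at least $L^2$ times the identity, so each contributes at least $L^2/(1+L^2)$. The mean number of indices that occur is $L(1-e^{-t/L})\to t$. Hence $d(tm)/d_v(m)\to t+e^{-t}$, and the upper constant is optimal for every $t$.

These examples also show that Feynman's inequality can fail at $n\to0$ when the labels do not come from the model. Let the labels be centered noise of variance $\gamma\sigma^2$, independent of the inputs. The last terms in (4) are then $\gamma(m-d)$ and $\gamma(m-d_v)$, so
$$
2(F-F_v)=I-I_v+\gamma\,(d_v-d).
$$
We have seen that $d_v-d$ can have either sign. For large $\gamma$, the same is true of $F-F_v$.

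The Poisson sample size is not essential for the bounds on $I$ and $d$. Let $a_N$ denote either quantity for exactly $N$ examples. Then $a_N$ is nondecreasing and $a_N/N$ is nonincreasing, by the analogs of (9) at fixed $N$ and the decrease of $(1+S)^{-1}$ with each example. For integer $m$ and Poisson $N$ with mean $m$, both $(N-m)_+$ and $(m-N)_+$ have mean $m\Pr(N=m)\le\sqrt{m/2\pi}$. Hence
$$\big|[a_N]-a_m\big|\le \frac{a_m}{\sqrt{2\pi m}}.$$
Our bounds therefore hold for exactly $m$ examples, up to this relative correction.

Several questions remain open. For $k=1$, the last line of (9) shows that $d/m$ is the mean of $c/(1+c)$, where $\sigma^2c$ is the posterior variance at a new input. Equation (6) thus controls a truncated generalization error. For the untruncated error, (15) gives only the one-sided estimate
$$[(1+S_t)^{-1}]_D\le(1+e^{-t}\|U\|)\,G.$$
Our proofs also use the quadratic training energy, and they say nothing about the margin formula for support vector machines in Ref. [1]. It would be interesting to know whether a comparison across all sample sizes, as in (12), can control the variational theory for classification or for non-Gaussian priors.

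---

[1] D. Malzahn and M. Opper, Phys. Rev. Lett. **89**, 108302 (2002); arXiv:cond-mat/0209164.

[2] M. Opper and F. Vivarelli, in *Advances in Neural Information Processing Systems 11* (MIT Press, 1999).

[3] M. W. Seeger, S. M. Kakade, and D. P. Foster, IEEE Trans. Inf. Theory **54**, 2376 (2008).

[4] P. Sollich and A. Halees, Neural Comput. **14**, 1393 (2002); arXiv:cond-mat/0105015. Their "lower continuous" approximation agrees with (3) when $G(x,x)$ is constant.

[5] V. A. Marchenko and L. A. Pastur, Math. USSR Sb. **1**, 457 (1967); P. Yaskov, arXiv:1511.02711.

[6] C. Cheng and A. Montanari, Ann. Statist. **52**, 2879 (2024).

[7] T. Misiakiewicz and B. Saeed, arXiv:2403.08938.

[8] C. Cheng, arXiv:2611.21254.

[9] G. Calinescu, C. Chekuri, M. Pál, and J. Vondrák, in *Integer Programming and Combinatorial Optimization* (Springer, 2007), p. 182.

[10] E. Husić, Z. K. Koh, G. Loho, and L. A. Végh, arXiv:2209.09896.

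[11] The constant in (7) can also be obtained by the Poisson clock argument of Ref. [9]. Inserting $G=(1+S_t)^{-1}$ in (2) gives $\partial_tI(tm)\ge I_v(m)-I(tm)$. The stronger bounds (5) and (8) require the argument in the text.

[12] A. Wiesel, IEEE Trans. Signal Process. **60**, 6182 (2012).

[13] G. Last and M. Penrose, *Lectures on the Poisson Process* (Cambridge University Press, 2017), Theorem 4.1.

[14] F. Guerra, Commun. Math. Phys. **233**, 1 (2003).

[15] For the corresponding upper bound with random spreading matrices, see S. B. Korada and N. Macris, IEEE Trans. Inf. Theory **56**, 5590 (2010).

[16] S. Fujishige, in *Research Trends in Combinatorial Optimization* (Springer, 2009), p. 127. For its use with random subsets of a matroid, see J. A. Soto, SIAM J. Comput. **42**, 178 (2013).

[17] S. Karlin, J. Math. Mech. **17**, 373 (1967).
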